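# Dequantising the Kernel Trace Distance: an Exponential Sample Cost for Classical Metrics between Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel trace distance $d_{KT}$ compares two distributions through density operators that do not commute. We ask whether this has any statistical value, or whether a well-chosen classical distance would do as well. Our competitors include every MMD with a bounded kernel, every smoothed total variation, and every average of Wasserstein-1 distances with arbitrary ground costs. For the Gaussian kernel on the unit ball of $\mathbb R^d$, thresholding $d_{KT}$ tells a contamination from a real discrepancy with $d^{O(1)}$ samples. We show that the best classical distance needs $e^{\Theta(\sqrt d)}$. We also find the largest possible gap. Every uniformly convergent kernel trace distance is dominated by a commutative distance whose error with $n$ samples is at most a constant times that of $d_{KT}$ with $\log^2n$ samples. A rate $n^{-\beta}$ thus becomes $(\log n)^{-2\beta}$, and this loss is unavoidable in general for every $\beta<1/2$.

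## 1 INTRODUCTION

In approximate Bayesian computation (ABC) and robust two-sample testing, a distance between two samples is compared with a tolerance. The distance should be large when the distributions differ, small when they differ only by a contamination, and measurable from a reasonable number of points. Total variation meets the first two demands but not the third. The Maximum Mean Discrepancy (MMD) meets the last two, but can be very small between very different distributions.

Castellanos et al. (2025) proposed the kernel trace distance $d_{KT}$ as a compromise. It is the trace norm of the difference of two RKHS density operators, a construction borrowed from quantum information. They place it between an MMD and a Wasserstein distance built from the same kernel, and show that it is robust and can converge quickly. These comparisons leave a basic question open: *could another kernel, another ground cost, or some slicing or smoothing achieve the same thing without operators, at a comparable sample size?* We show that the answer is no, and we determine the worst-case price: $N$ samples become $e^{\Theta(\sqrt N)}$.

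**Related works.** The closest results come from communication complexity. Raz (1999) showed that $O(\sqrt N)$ bits describe an $N$-dimensional pure state well enough to predict a measurement up to a constant error; see also Gosset and Smolin (2019). Gavinsky et al. (2007) proved the matching one-way lower bound, and Klartag and Regev (2011) proved a polynomial two-way bound. Arrazola and Lütkenhaus (2014) adapted such protocols to coherent states, which are the features of the Gaussian kernel.

Our hard distributions are those of Gavinsky et al., and the square root in our results is the one found in this literature. However, a distance is not a message of bounded length, since it may use infinitely many signed, unbounded features. Nor does a simulation with additive error give an inequality between distances. Proposition 3.3 and Lemma 4.1 address these two points.

It is also known that a fixed measurement can lose a factor $\sqrt N$ on the trace norm (Matthews et al., 2009), and that this norm is hard to embed or sketch (Andoni et al., 2018). These facts do not concern sample size, and total variation always dominates $d_{KT}$. Chen et al. (2026a,b) compare the trace distance with a classical total variation for Gaussian states. Our Proposition 3.1 gives a different comparison, valid for arbitrary mixtures of Gaussian kernel features.

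**Contributions.**

(i) We locate the Gaussian $d_{KT}$ between two smoothed total variations, with a sharp smoothing scale $d^{-1/4}$.

(ii) We prove an exponential separation between $d_{KT}$ and all classical distances in a robust testing problem, with the exact order of the exponent in $d$.

(iii) We dominate any uniformly convergent $d_{KT}$ by a commutative distance, and show that the resulting rate is optimal in general.

**Organisation of the paper.** Section 2 defines the classical distances. Section 3 treats discrimination and robustness, and Section 4 treats convergence rates. Full proofs are in Appendix A.

## 2 Classical Distances

We write $|\cdot|$ for Hilbert norms, $\|\cdot\|_p$ for Schatten norms, and $u(f)=\int f\,du$. Total variation $\mathrm{TV}$ takes values in $[0,1]$. The empirical measure of $n$ independent draws from $\mu$ is $\mu_n$. The letter $C$ denotes absolute constants that may change from line to line.

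**Assumption 1.** The space $\mathcal X$ is Polish, and $k(x,y)=\langle\varphi(x),\varphi(y)\rangle$ is a continuous real kernel with $k(x,x)=1$.

### 2.1 Background

**Kernel trace distance.** Let $\Sigma_\mu=\int\varphi\varphi^*d\mu$ (Bach, 2022) and $f_U(x)=\langle\varphi(x),U\varphi(x)\rangle$. Then
$$d_{KT}(\mu,\nu)=\|\Sigma_\mu-\Sigma_\nu\|_1=\sup_{U=U^*,\ \|U\|_\infty\le1}(\mu-\nu)(f_U).$$
One has $\mathrm{MMD}_{k^2}=\|\Sigma_\mu-\Sigma_\nu\|_2\le d_{KT}\le2\,\mathrm{TV}$.

**Gaussian kernel.** We take $k(x,y)=e^{-|x-y|^2/2}$, since other bandwidths follow by scaling. A feature map is
$$\varphi(x)=e^{-|x|^2/2}\bigoplus_{q\ge0}\frac{x^{\otimes q}}{\sqrt{q!}},$$
with coordinates $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ indexed by monomials. The squared norm of the part of degree greater than $q$ is a Poisson tail, so
$$|\varphi_{>q}(x)|^2\le|x|^{2(q+1)}/(q+1)!.\tag{1}$$

### 2.2 Definition

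**Definition 2.1.** Let $(\Omega,d\omega)$ be a $\sigma$-finite measure space. A **commutative distance** has the form
$$D(\mu,\nu)=\int_\Omega|(\mu-\nu)(F_\omega)|\,d\omega,\qquad\sup_x\int_\Omega|F_\omega(x)|\,d\omega<\infty.$$
An **averaged Wasserstein distance** has the form $\int_\Omega W_{c_\omega}(\mu,\nu)\,d\omega$. Here the $c_\omega$ are pseudometrics with $\sup_{x,y}\int c_\omega(x,y)\,d\omega<\infty$, and $W_c$ is the supremum of $(\mu-\nu)(f)$ over bounded functions that are 1-Lipschitz for $c$. A **classical distance** is the sum of one distance of each kind. All integrands are assumed jointly measurable, and distances need not separate measures.

The class contains:

- every MMD with a bounded kernel, since it equals $\sqrt{\pi/2}\,\mathbb E|(\mu-\nu)(G)|$ for a centred Gaussian process $G$ with that covariance;
- total variation after any channel with densities $F_\omega(x)=p(\omega\mid x)$, including any fixed quantum measurement of $\Sigma_\mu$ and $\Sigma_\nu$;
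- every distance $\|\int A\,d(\mu-\nu)\|_1$ in which the density operators $A(x)$ commute;
- Wasserstein-1 distances with any bounded ground metric, and their sliced and tree versions.

Both $d_{KT}$ and the classical distances have the form $D(\mu,\nu)=\|\mu-\nu\|_D$ for a seminorm. We set
$$M(D)=\sup_{x,y}D(\delta_x,\delta_y),\qquad r_n(D)=\sup_\mu\mathbb E\,D(\mu,\mu_n).$$
Convexity and two-point measures give $r_1\le M\le2r_1$. We will use the following consequence of standard symmetrisation, proved in Appendix A.1.

**Lemma 2.2.** For these distances and $m\le n$, one has $r_n\le r_m\le4\sqrt{n/m}\;r_n$.

## 3 Discriminative Properties

In this section $k$ is the Gaussian kernel on $\mathbb R^d$. The proofs are in Appendix A.2.

### 3.1 Comparison with smoothed total variation

Let $\gamma_s$ be the density of $\mathcal N(0,s^2I)$, and let $S_s(\mu,\nu)=\|(\mu-\nu)*\gamma_s\|_{L^1}$.

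**Proposition 3.1.** For all $\mu,\nu$ on $\mathbb R^d$ and $0<s\le d^{-1/4}/16$,
$$S_{1/2}(\mu,\nu)\le d_{KT}(\mu,\nu)\le S_s(\mu,\nu)+12\,s\,d^{1/4}.$$

Such a fine smoothing is expensive. On the unit ball, the usual Cauchy–Schwarz argument (see Goldfeld et al., 2020) gives
$$r_n(S_s)\le\frac1{\sqrt n}\sup_{|x|\le1}\Big(\int\frac{\gamma_s(y-x)^2}{\gamma_s(y)}\,dy\Big)^{1/2}=\frac{e^{1/(2s^2)}}{\sqrt n}.\tag{2}$$
At $s\asymp d^{-1/4}$, this bound is useful only when $\log n\gtrsim\sqrt d$. We now show that no classical distance avoids this cost.

### 3.2 Hidden correlations

Let $d$ be a multiple of 4 and $0<R\le1$. Let $\rho$ be uniform on the cube $Q_{d,R}=\{\pm R/\sqrt d\}^d$. Choose uniformly at random $d/4$ disjoint pairs of coordinates $\{a_i,b_i\}$ and independent signs $w_i$. Let $\mu$ be $\rho$ conditioned on $x_{a_i}=w_ix_{b_i}$ for all $i$. Then $\mathbb E\mu=\rho$.

The matrix $\int xx^*d(\mu-\rho)$ has $d/2$ eigenvalues of modulus $R^2/d$. Compressing to the features of degree one shows that every realisation satisfies
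$$d_{KT}(\mu,\rho)\ge e^{-R^2}R^2/2\ge R^2/6.\tag{3}$$
On the other hand, a fixed event barely detects the conditioning.

**Lemma 3.2** (Gavinsky et al., 2007). If $\rho(A)=p$, then $\mathbb E|\mu(A)-p|\le Cd^{-1/2}\,p\log(e/p)$.

The next result extends this from events to distances. The sampling error of the distance plays the role of the length of a message.

**Proposition 3.3.** Let $\rho$ be a probability measure on a finite set. Let $\mu$ be a random probability measure with $\mathbb E\mu=\rho$ and
$$\mathbb E|\mu(A)-\rho(A)|\le\eta\,\rho(A)\log(e/\rho(A))\quad\text{for all }A.$$
Then, for every classical distance $D$ and every $n\ge1$,
$$\mathbb E\,D(\mu,\rho)\le C\Big(\eta\sum_{l=1}^n\frac{r_l(D)}l+r_n(D)\Big).$$

Combining this with (3) and Lemma 3.2 gives the following.

**Corollary 3.4.** For every classical $D$ and every $n$, there are $\mu,\rho$ on $Q_{d,R}$ with $d_{KT}(\mu,\rho)\ge R^2/6$ and
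$$D(\mu,\rho)\le C\Big(\frac1{\sqrt d}\sum_{l=1}^n\frac{r_l(D)}l+r_n(D)\Big).$$

Take $D=S_s$ and $R=1$, and let $n\to\infty$ using (2). We obtain a pair with $d_{KT}\ge1/6$ and $S_s\le C(1+s^{-2})/\sqrt d$. Hence the scale $d^{-1/4}$ in Proposition 3.1 is sharp.

### 3.3 Robustness

Given two independent samples of size $n$ from measures $\mu,\nu$ on the unit ball, consider the hypotheses
$$H_0:\ \mathrm{TV}(\mu,\nu)\le\varepsilon,\qquad H_1:\ d_{KT}(\mu,\nu)\ge\Delta.$$
Hypothesis $H_0$ says that $\mu$ and $\nu$ are $\varepsilon$-contaminations of a common distribution. As in rejection ABC, we accept $H_0$ when $D(\mu_n,\nu_n)\le\tau$.

We say that $D$ **succeeds** if some tolerance $\tau$ makes the error probability at most $1/4$ for every pair in $H_0$ or $H_1$. Both $D$ and $\tau$ may depend on $d,n,\varepsilon,\Delta$. No normalisation of $D$ is imposed.

**Theorem 3.5.** There are absolute constants $\Delta_0,c_0,C>0$ such that the following holds for $d\ge4$, $0<\Delta\le\Delta_0$ and $0<\varepsilon\le\Delta/8$.

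(i) The distance $d_{KT}$ succeeds when $n\ge d^{\,C\log(1/\Delta)}$.

(ii) If a classical distance succeeds, then $n\ge\exp(c_0\varepsilon\sqrt d/\Delta-1)$.

(iii) A smoothed total variation succeeds when $n\ge\exp(C\sqrt d/\Delta^2)$.

*Proof sketch.* For (ii), validity under $H_0$ forces $\tau\gtrsim\max(\varepsilon M(D),r_n(D))$. We mix both measures of Corollary 3.4 with a common atom, which makes the sampling noise a small fraction of $\tau$. The remaining signal is $O(\Delta M(D)\log(en)/\sqrt d)$, and it must be at least of order $\tau$. See Appendix A.2.4.

For fixed $\Delta$ and polynomial sample size, $d_{KT}$ therefore tolerates a constant fraction of outliers. A classical distance tolerates at most a fraction $O(\log d/\sqrt d)$.

## 4 Statistical Properties

We return to a general kernel. A distance $D\ge d_{KT}$ detects everything that $d_{KT}$ detects, and we ask how fast such a $D$ can converge. The proofs are in Appendix A.3.

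### 4.1 Convergence rate

The first lemma dominates quadratic test functions with no additive error. The second extracts a finite-dimensional structure from the rate alone.

**Lemma 4.1.** For every $K\ge1$ there is a commutative distance $D_K$ on the unit ball of a separable Hilbert space, with $\sup_v\int|F_\omega(v)|\,d\omega\le C$, such that:

(i) $|\int\langle v,Uv\rangle\,d(\mu-\nu)(v)|\le D_K(\mu,\nu)$ for every symmetric $U$ of finite rank with $\|U\|_\infty\le1$ and $\|U\|_2^2\le K$;

(ii) $r_n(D_K)\le C\min(1,K/\log^2(en))$ for all $n$.

**Lemma 4.2.** For every $N$ there is an orthogonal projection $P$ of rank at most $2N$ such that $|(I-P)\varphi(x)|^2\le r_N(d_{KT})$ for all $x$.

**Theorem 4.3.** Suppose Assumption 1 holds and $r_n(d_{KT})\to0$. There is a commutative distance $D\ge d_{KT}$ such that, for all $n$,
$$r_n(D)\le C\,r_{\lceil\log^2(en)\rceil}(d_{KT}).$$

*Proof sketch.* Apply Lemma 4.2 each time the rate halves. This splits $f_U$ into quadratic forms of controlled rank and geometrically decreasing size. Lemma 4.1 handles each form, and Lemma 2.2 controls the sum. See Appendix A.3.3.

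### 4.2 Optimality

By Theorem 4.3, a rate $n^{-\beta}$ for $d_{KT}$ gives a classical rate $(\log n)^{-2\beta}$. This cannot be improved, even for the Gaussian kernel.

**Theorem 4.4.** Let $0<\beta<1/2$. There is a compact set $\mathcal X_\beta\subset\ell_2$ on which the Gaussian kernel satisfies $r_n(d_{KT})=O(n^{-\beta})$, while every classical distance $D\ge d_{KT}$ satisfies
$$\limsup_{n\to\infty}\,(\log n)^{2\beta}\,r_n(D)>0.\tag{4}$$

The same gap appears on Sobolev ellipsoids, a standard model for functional data.

**Corollary 4.5.** Let $0<\beta<1/2$. On $\{x\in\ell_2:\sum_ii^\beta x_i^2\le1\}$, the Gaussian kernel satisfies $r_n(d_{KT})=O(n^{-\beta'})$ for all $\beta'<\beta$, and every classical $D\ge d_{KT}$ satisfies (4).

By Lemma 2.2, the only remaining exponent is $\beta=1/2$. There the gap disappears, as a consequence of a known factorisation theorem.

**Proposition 4.6.** If $r_n(d_{KT})\le a/\sqrt n$ for all $n$, there is a bounded kernel whose MMD dominates $d_{KT}$ and has $r_n\le Ca/\sqrt n$.

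## 5 Conclusion

The non-commutativity of RKHS density operators has statistical value. It gives a combination of robustness and discrimination for which classical distances need $e^{\Theta(\sqrt d)}$ samples, and it can turn logarithmic rates into polynomial ones.

Our lower bounds concern the distances of Definition 2.1 and, in Theorem 3.5, tolerances fixed before seeing the data. They do not cover kernels learned from the data, nonlinear divergences, or general suprema such as max-sliced distances. Some restriction on suprema is necessary, since $d_{KT}$ is itself one.

## A PROOFS

### A.1 Classical distances (proof of Lemma 2.2)

The measure $\mu_{n+1}$ is the average of its leave-one-out versions. By convexity, $\mathbb E D(\mu,\mu_n)$ is therefore nonincreasing in $n$.

Fix points $x_i,y_i$ for $i\le m$, and let $\mu=\frac1{2m}\sum_i(\delta_{x_i}+\delta_{y_i})$. Draw each of $n$ points by choosing a uniform index $i$ and a sign that selects $x_i$ or $y_i$. Reversing all signs gives another empirical measure $\mu_n^-$ of $\mu$, and
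$$\mu_n-\mu_n^-=\frac1n\sum_i\xi_i(\delta_{x_i}-\delta_{y_i}),$$
where $\xi_i$ is the sum of the signs attached to index $i$.

With $K=n/m\ge1$, we have $\mathbb E\xi_i^2=K$ and $\mathbb E\xi_i^4\le4K^2$. Hölder's inequality gives $\mathbb E|\xi_i|\ge\sqrt K/2$. The law of $\xi$ is invariant under changes of sign of its coordinates. Jensen's inequality thus yields, for independent signs $\epsilon_i$,
$$\frac1m\,\mathbb E\Big\|\sum_{i\le m}\epsilon_i(\delta_{x_i}-\delta_{y_i})\Big\|_D\le2\sqrt K\,\mathbb E D(\mu_n,\mu_n^-)\le4\sqrt K\,r_n.\tag{5}$$
By symmetrisation, the supremum of the left side over the points is at least $r_m$. ∎

### A.2 Discriminative properties (proofs of Section 3)

#### A.2.1 Proof of Proposition 3.1

The map $x\mapsto\gamma_{1/2}(\cdot-x)^{1/2}\in L^2(\mathbb R^d)$ is also a feature map for $k$. Letting $U$ range over multiplication operators gives the lower bound.

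For the upper bound, it suffices to consider symmetric contractions $U$ supported on finitely many degrees. Then $f=f_U$ is a polynomial times $e^{-|x|^2}$. Since $s^2<1/2$, Fourier inversion gives a Schwartz function $\tilde f$ with $f=\tilde f*\gamma_s$. For a standard Gaussian vector $Z$, the Hermite expansion reads
$$\mathbb E\big(\tilde f(x+sZ)-f(x)\big)^2=\|f(x+\cdot)-f(x)\|_*^2,\qquad\|g\|_*^2:=\sum_\alpha\frac{s^{2|\alpha|}(\partial^\alpha g(0))^2}{\alpha!}.$$
A homogeneous polynomial $g(z)=\langle T,z^{\otimes q}\rangle$ satisfies $\|g\|_*\le s^q\sqrt{q!}\,|T|$.

Translations act unitarily on the features. So there is a contraction $V$, with blocks $V_{jl}$ between degrees, such that
$$f(x+z)=f_V(z)=\sum_{h,j,l\ge0}\frac{(-|z|^2)^h}{h!}\,\frac{\langle z^{\otimes j},V_{jl}z^{\otimes l}\rangle}{\sqrt{j!\,l!}}.$$
The block $V_{jl}$ has rank at most $d^{\min(j,l)}$, so $\|V_{jl}\|_2\le d^{(j+l)/4}$. The polynomial $|z|^{2h}$ is represented by a tensor of norm $d^{h/2}$.

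Put $q=2h+j+l$ and $t=2sd^{1/4}\le1/8$. The term $(h,j,l)$ has $\|\cdot\|_*$-norm at most
$$s^qd^{q/4}\Big(\frac{q!}{h!\,h!\,j!\,l!}\Big)^{1/2}\le t^q.$$
Summing over $(h,j,l)\ne0$ gives
$$\mathbb E|\tilde f(x+sZ)-f(x)|\le(1-t^2)^{-1}(1-t)^{-2}-1\le3t.$$
Let $\psi$ be $\tilde f$ clipped to $[-1,1]$. Since $|f|\le1$, clipping does not increase this error, so $|\psi*\gamma_s-f|\le3t$ everywhere. Hence $(\mu-\nu)(f)\le S_s(\mu,\nu)+6t$. ∎

#### A.2.2 Proof of Lemma 3.2

We recall the argument of Gavinsky et al. Identify the cube with $\{\pm1\}^d$, on which $\mu$ has density $\prod_i(1+w_ix_{a_i}x_{b_i})$. Let $W_l$ be the Fourier weight of $g=1_A/p$ at level $l$. Averaging over the signs and then over the pairs gives
$$\mathbb E\Big(\frac{\mu(A)}p-1\Big)^2=\sum_{q=1}^{d/4}\binom{d/4}q\binom d{2q}^{-1}W_{2q}\le\sum_{q=1}^{d/4}\binom{d/2}q^{-1}W_{2q}.$$
The last coefficients decrease in $q$ and are at most $(2q/d)^q$.

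Let $\ell=\lceil\log(e/p)\rceil$. If $\ell>\sqrt d/6$, the trivial bound $\mathbb E|\mu(A)-p|\le2p$ suffices. Otherwise we use hypercontractivity (O'Donnell, 2014): for $0\le\theta\le1$,
$$\sum_l\theta^lW_l\le\|g\|_{L^{1+\theta}}^2\le e^{2\theta\ell}.$$
For $q\le\ell$, the choice $\theta=q/\ell$ bounds the $q$-th term by $(2e^2\ell^2/d)^q$. The choice $\theta=1$ bounds the sum of the remaining terms by $(2e^2\ell/d)^\ell$. Since $2e^2\ell^2/d<1/2$, the total is at most $C\ell^2/d$. ∎

#### A.2.3 Proof of Proposition 3.3

Let $u=\mu-\rho$ and $e_l=\mathbb E D(\rho,\rho_l)$. We prove the inequality with $e_l$ in place of $r_l$. Both sides are then additive in $\omega$, so it suffices to treat one function or one pseudometric.

*One function.* Let $D(\mu,\rho)=|u(F)|$. Subtract a median of $F$ under $\rho$, and put $p(t)=\rho(|F|>t)$. For independent draws $X_i,X_i'$ from $\rho$, the variables $Z_i=F(X_i)-F(X_i')$ are symmetric and satisfy $\mathbb P(|Z_i|>t)\ge p(t)/2$. Therefore
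$$2l\,e_l\ge\mathbb E\Big|\sum_{i\le l}Z_i\Big|\ge\mathbb E\max_{i\le l}|Z_i|\ge(1-e^{-1/2})\int_0^\infty\min(1,l\,p(t))\,dt.\tag{6}$$
Next, for every $A$ with $\rho(A)=p$,
$$\mathbb E|u(A)|\le2\eta\sum_{l\le n}\frac{\min(p,1/l)}l+2\min(p,1/n).\tag{7}$$
Indeed, if $p\le1/n$, this follows from $\mathbb E|u(A)|\le2p$. Otherwise it follows from the hypothesis and $\sum_{l\le1/p}1/l\ge\frac12\log(e/p)$.

Now write $u(F)=\int_0^\infty[u(F>t)-u(F<-t)]\,dt$. Applying (7) to both level sets, and then (6), gives the claim.

*One pseudometric.* Let $D=W_c$. Draw $X_1,\dots,X_n$ from $\rho$, independently of $\mu$, and put $h_l(x)=\min_{i\le l}c(x,X_i)$. This function is 1-Lipschitz and vanishes on $X_1,\dots,X_l$. Hence
$$\mathbb E\rho(h_l)\le e_l,\qquad\mathbb E\,c(X_a,X_b)\le e_1.$$

Define $n_0=1$, $n_1=2$ and $n_{j+1}=\min(n_j^2,n)$, stopping at the first $J$ with $n_J=n$. Let $q_j(x)$ be the first index of a nearest point to $x$ among $X_1,\dots,X_{n_j}$. Put $A^j_{ab}=\{q_j=a,\ q_{j+1}=b\}$. Telescoping a 1-Lipschitz function along the points $X_{q_j(x)}$ gives
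$$W_c(\mu,\rho)\le(\mu+\rho)(h_n)+\sum_{j<J}\sum_{a,b\le n_{j+1}}c(X_a,X_b)\,|u(A^j_{ab})|.$$
The first term has mean at most $2e_n$.

Fix $j$ and let $N=n_{j+1}$. Concavity gives $p\log(e/p)\le3p\log N+N^{-3}$. Also $c(X_a,X_b)\le2h_{n_j}$ on $A^j_{ab}$. Averaging first over $\mu$ and then over the sample, the $j$-th sum has mean at most
$$\eta\,(6e_{n_j}\log N+e_1/N).$$
The terms $e_1/N$ sum to at most $2e_1$. With $n_{-1}=0$, we have $\log n_{j+1}\le C\sum_{n_{j-1}<l\le n_j}1/l$ for $j<J$. As $e_l$ is nonincreasing, the terms $e_{n_j}\log N$ sum to at most $C\sum_{l\le n}e_l/l$. ∎

#### A.2.4 Proof of Theorem 3.5

Write $T=D(\mu_n,\nu_n)$.

*Parts (i) and (iii).* Suppose that $d_{KT}-\Delta/4\le D\le2\,\mathrm{TV}$ and $r_n(D)\le\Delta/32$. Then $D\le\Delta/4$ under $H_0$ and $D\ge3\Delta/4$ under $H_1$. By Markov's inequality, $|T-D(\mu,\nu)|<\Delta/4$ with probability at least $3/4$. So $D$ succeeds with $\tau=\Delta/2$.

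For (iii), take $D=S_s$ with $s=\Delta d^{-1/4}/48$, and use Proposition 3.1 and (2).

For (i), let $P$ be a finite-rank orthogonal projection and $U$ a symmetric contraction. The operator $U^P:=U-(I-P)U(I-P)$ equals $PU+(I-P)UP$, so
$$\|U^P\|_\infty\le2,\qquad\|U^P\|_2^2\le2\operatorname{rank}P.\tag{8}$$
Let $P$ project on the degrees at most $q$. By (1), (8) and $\mathbb E\|\Sigma_{\mu_n}-\Sigma_\mu\|_2\le n^{-1/2}$,
$$r_n(d_{KT})\le\sqrt{2(d+1)^q/n}+2^{1-q}.$$
Taking $q=\lceil\log_2(128/\Delta)\rceil$ proves (i).

*Part (ii).* Discarding at most three coordinates, assume that 4 divides $d$. Restrict $D$ to measures on the finite set $Q_{d,1}\cup\{0\}$, and let $M$ and $r_l$ refer to this restriction. Suppose that $D$ succeeds with tolerance $\tau$. Then $M>0$, since this set carries pairs from both hypotheses.

*Step 1: the tolerance is large.* Take $\mu=\nu=(\delta_x+\delta_y)/2$. Then $T=D(\delta_x,\delta_y)|\xi|/n$, where $2\xi$ is a sum of $2n$ independent signs. The Paley–Zygmund inequality gives
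$$\mathbb P(|\xi|\ge\sqrt n/4)\ge(7/8)^2/3>1/4.$$
Hence $M/\sqrt n\le4\tau$.

For any pair of measures, changing one observation changes $T$ by at most $M/n$, so $\operatorname{Var}T\le M^2/(2n)$. By Chebyshev's inequality, every pair in $H_0$ satisfies $\mathbb ET\le\tau+M/\sqrt n\le5\tau$. Apply this to pairs $\mu=\nu$, and to the pairs $\delta_x$, $(1-\varepsilon)\delta_x+\varepsilon\delta_y$. Jensen's inequality gives
$$r_n\le5\tau,\qquad\varepsilon M\le5\tau.\tag{9}$$

*Step 2: an alternative with little noise.* Corollary 3.4 provides $\mu,\rho$ with $d_{KT}(\mu,\rho)\ge1/6$ and
$$D(\mu,\rho)\le C_1\big(M\log(en)/\sqrt d+r_n\big),$$
where $C_1$ is absolute. Put $t=6\Delta$, $\mu'=t\mu+(1-t)\delta_0$ and $\rho'=t\rho+(1-t)\delta_0$. The pair $(\mu',\rho')$ belongs to $H_1$.

A sample from $\mu'$ contains $N\sim\mathrm{Bin}(n,t)$ draws from $\mu$. By Lemma 2.2,
$$\mathbb E D(\mu',\mu'_n)\le\mathbb E\Big[\frac Nnr_N\Big]+M\,\mathbb E\Big|\frac Nn-t\Big|\le\sqrt t\Big(4r_n+\frac M{\sqrt n}\Big)\le24\sqrt t\,\tau,$$
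where $Nr_N=0$ if $N=0$. The same holds for $\rho'$.

For this pair, $T>\tau$ with probability at least $3/4$. Thus
$$\tfrac34\tau\le\mathbb ET\le C_1t\,\frac{M\log(en)}{\sqrt d}+(5C_1t+48\sqrt t)\,\tau.$$
Choose $\Delta_0$ so that $5C_1t+48\sqrt t\le1/4$. Then (9) gives $\varepsilon\le60\,C_1\Delta\log(en)/\sqrt d$, which is (ii). ∎

### A.3 Statistical properties (proofs of Section 4)

#### A.3.1 Proof of Lemma 4.1

The idea is to represent $e^{is\langle v,Uv\rangle}$ exactly and then integrate over $s$. We use a Gaussian channel whose capacity has the order of Raz's message length, and we correct its bias with an MMD feature.

*The features.* Fix $s\in\mathbb R$ and put $m=2(1+s^2)\sqrt K$. Let
$$\Psi(v)=\bigoplus_{l\ge0}\frac{(v\otimes v)^{\otimes l}}{\sqrt{l!}},\qquad\text{so that }|\Psi(v)|^2\le e.$$
Let $g$ and $G$ be independent, jointly measurable isonormal Gaussian processes on the spaces containing $v$ and $\Psi(v)$. Define
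$$L(v)=e^{\sqrt m\,g(v)-m|v|^2/2},\qquad F(v)=L(v)\,G(\Psi(v)),\qquad D^{(s)}(\mu,\nu)=\mathbb E|(\mu-\nu)(F)|.$$
We have $\mathbb E|F(v)|\le\sqrt e$ and $\mathbb EF(v)^2\le e^{m+1}$. Therefore
$$r_n(D^{(s)})\le\min\big(2\sqrt e,\sqrt{e^{m+1}/n}\big)\le C\min\big(1,m^2/\log^2(en)\big).\tag{10}$$
For the last step, the middle expression is at most $Cn^{-1/4}$ when $m\le\frac12\log(en)$, and the other case is trivial.

*The representation.* Write $U=\sum_j\lambda_je_je_j^*$ with orthonormal $e_j$, and let $v_j=\langle v,e_j\rangle$. Under the density $L(v)$, the variables $g(e_j)$ are independent $\mathcal N(\sqrt m\,v_j,1)$. The Gaussian integral gives
$$\mathbb E\Big[L(v)\,e^{\frac{is}m\sum_j\lambda_jg(e_j)^2}\Big]=\zeta\,e^{is\langle v,Uv\rangle}\,e^{-\sum_jb_jv_j^2},\tag{11}$$
where
$$\zeta=\prod_j(1-2is\lambda_j/m)^{-1/2},\qquad b_j=\frac{2s^2\lambda_j^2/m}{1-2is\lambda_j/m}.$$
The choice of $m$ gives $|\zeta|^{-1}\le e^{s^2K/m^2}\le e$ and $\sum_j|b_j|^2\le4s^4K/m^2\le1$.

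Let $B=\sum_jb_j\,e_j\otimes e_j$. Then $e^{\sum_jb_jv_j^2}$ is the bilinear pairing of $\Psi(v)$ with $\bigoplus_lB^{\otimes l}/\sqrt{l!}$, a complex vector of norm at most $\sqrt e$. For a real vector $a$,
$$\langle a,\Psi(v)\rangle=\sqrt{\pi/2}\,|a|\;\mathbb E[\operatorname{sgn}(G(a))\,G(\Psi(v))].$$
Apply this to the real and imaginary parts of that vector, and multiply by (11). By independence, there is a complex random variable $h$, not depending on $v$, such that
$$|h|\le C,\qquad e^{is\langle v,Uv\rangle}=\mathbb E[hF(v)].$$
Hence $|\int e^{is\langle v,Uv\rangle}d(\mu-\nu)|\le CD^{(s)}(\mu,\nu)$.

*Integration over $s$.* Fix a Schwartz function $\kappa$ with $z=\int e^{isz}\kappa(s)\,ds$ for $|z|\le1$. The distance $D_K=C\int|\kappa(s)|D^{(s)}ds$ does not depend on $U$ and satisfies (i). Property (ii) follows from (10), since $\int(1+s^2)^2|\kappa(s)|\,ds<\infty$. ∎

#### A.3.2 Proof of Lemma 4.2

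Let $r_N=r_N(d_{KT})$ and let $\mu$ be finitely supported. Some realisation of the sample has $d_{KT}(\mu,\mu_N)\le r_N$. Let $\Pi$ project on the span of its features. Testing with $U=I-2\Pi$ gives $\operatorname{Tr}\Pi\Sigma_\mu\ge1-r_N/2$.

The set $\{A:0\preceq A\preceq I,\ \operatorname{Tr}A\le N\}$ is convex and compact in the weak operator topology. The function $\operatorname{Tr}A\Sigma_\mu$ is affine in each variable and continuous in $A$. The minimax theorem (Fan, 1953) therefore gives a single $A$ in this set with $\langle\varphi(x),A\varphi(x)\rangle\ge1-r_N/2$ for all $x$.

The spectral projection $P=1_{[1/2,1]}(A)$ has rank at most $2N$ and satisfies $I-P\preceq2(I-A)$. ∎

#### A.3.3 Proof of Theorem 4.3

Write $r_n=r_n(d_{KT})$. We may assume $r_1>0$. Put
$$w_j=2^{-j}r_1,\qquad N_j=\min\{N:r_N\le w_j\}.$$
Then $N_0=1$, and $N_j\ge2$ for $j\ge1$. If $j\ge1$ and $N\ge N_j$, Lemma 2.2 gives $w_j<r_{N_j-1}\le4\sqrt{N/(N_j-1)}\,r_N$. Thus
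$$N_j\le32\,N\,(r_N/w_j)^2.\tag{12}$$
Taking $N=N_i$ shows that $N_j\le32\cdot4^{j-i}N_i$ for $1\le j\le i$. Hence $N_0+\dots+N_i\le CN_i$.

Let $P_j$ project on the sum of the ranges given by Lemma 4.2 for $N_0,\dots,N_j$. These projections increase, with $\operatorname{rank}P_j\le CN_j$ and $\operatorname{rank}P_0\le2$. The residuals $v_j=(I-P_j)\varphi$ satisfy $|v_j|^2\le w_j$. In the notation of (8), telescoping gives the uniformly convergent expansion
$$f_U=\langle\varphi,U^{P_0}\varphi\rangle+\sum_{j\ge0}\langle v_j,U^{P_{j+1}}v_j\rangle.\tag{13}$$

Let $K_j=1+\operatorname{rank}P_{j+1}$, and let $\mu^j$ be the image of $\mu$ under $v_j/\sqrt{w_j}$. Define
$$D(\mu,\nu)=2\,\mathrm{MMD}_{k^2}(\mu,\nu)+\sum_{j\ge0}2w_j\,D_{K_j}(\mu^j,\nu^j).$$
This distance is commutative, because $\sum_jw_j<\infty$. It dominates $d_{KT}$ by (8), (13) and Lemma 4.1(i).

Now fix $n$ and let $N=\lceil\log^2(en)\rceil$, so that $N\le Cn$. By Lemma 2.2,
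$$r_n(\mathrm{MMD}_{k^2})\le M(d_{KT})/\sqrt n\le2r_1/\sqrt n\le Cr_N.$$
By Lemma 4.1(ii), the remaining terms contribute at most
$$C\sum_{j\ge1}w_j\min(1,N_j/N)\le C\sum_{j\ge1}w_j\min(1,32\,r_N^2/w_j^2)\le Cr_N.$$
The first inequality is (12) when $N\ge N_j$. When $N<N_j$, it holds because $r_N>w_j$. The second inequality sums two geometric series. ∎

#### A.3.4 Proofs of Theorem 4.4 and Corollary 4.5

Let $d_j=2^{2^j}$ and $R_j^2=d_j^{-\beta}$ for $j\ge1$. Place each cube in the first $d_j$ coordinates of $\ell_2$, and set
$$\mathcal X_\beta=\{0\}\cup\bigcup_{j\ge1}Q_{d_j,R_j}.$$
This set is compact, since the cubes are finite and $R_j\to0$.

*Upper bound.* Given $N\ge1$, let $q_j=\lfloor\log N/\log d_j\rfloor$. Let $P^{(N)}$ project on the monomials that, for some $j$, have degree at most $q_j$ and involve only the first $d_j$ variables. These projections increase with $N$. By (1), on the $j$-th cube,
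$$|(I-P^{(N)})\varphi|^2\le d_j^{-\beta(q_j+1)}\le N^{-\beta}.$$
When $q_j\ge1$, the number of monomials contributed by $j$ is
$$\binom{d_j+q_j}{q_j}=d_j^{q_j}\prod_{i=1}^{q_j}\Big(\frac1i+\frac1{d_j}\Big)\le\frac54\Big(\frac34\Big)^{q_j-1}N.$$
The nonzero $q_j$ are distinct, since $q_j\ge2q_{j+1}$. So $\operatorname{rank}P^{(N)}\le6N$.

Apply (13) with $P_i=P^{(2^i)}$. Bound each term either by its supremum norm or by Cauchy–Schwarz in the Hilbert–Schmidt norm, using (8). This gives
$$r_n(d_{KT})\le\frac C{\sqrt n}+C\sum_{i\ge0}2^{-i\beta}\min\big(1,\sqrt{2^i/n}\big)=O(n^{-\beta}).\tag{14}$$

*Lower bound.* Suppose that $D\ge d_{KT}$ is classical and $r_l(D)=o((\log l)^{-2\beta})$. Since $2\beta<1$,
$$\sum_{l\le n}r_l(D)/l=o\big((\log n)^{1-2\beta}\big).$$
Apply Corollary 3.4 on the $j$-th cube with $n=\lceil e^{\sqrt{d_j}}\rceil$. It gives $d_j^{-\beta}/6\le o(d_j^{-\beta})$ as $j\to\infty$, a contradiction. This proves Theorem 4.4.

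*The ellipsoid.* It contains $\mathcal X_\beta$, so (4) holds on it. For the upper bound, we use Bohr's indexing of the monomial $x^\alpha$ by the integer $\prod_ip_i^{\alpha_i}$, where $p_i$ is the $i$-th prime. Let $0<\beta'<\beta$, so that $p_i^{\beta'}=O(i^\beta)$. Uniformly on the ellipsoid,
$$\sum_{l\ge1}l^{\beta'}\varphi_l(x)^2\le\exp\Big(\sum_ip_i^{\beta'}x_i^2\Big)=O(1).$$
The first $N$ coordinates therefore leave a squared residual $O(N^{-\beta'})$, and the argument for (14) applies with $\beta'$. ∎

#### A.3.5 Proof of Proposition 4.6

We use two known results.

- The trace class has cotype 2 (Tomczak-Jaegermann, 1974).
- An operator of Gaussian type 2 into a space of cotype 2 factors as $BA$ through a Hilbert space, with $\|A\|\|B\|$ at most a constant times the product of the type and cotype constants (Kwapień's theorem; see Tomczak-Jaegermann, 1989).

Let $E$ be the space of finitely supported measures of mass zero, with unit ball the convex hull of the $\delta_x-\delta_y$. By (5) with $m=n$ and convexity, any $u_1,\dots,u_m$ in this ball satisfy
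$$\mathbb E\Big\|\sum_i\epsilon_i\Sigma_{u_i}\Big\|_1\le4a\sqrt m.$$
Now fix finitely many $u_i$ in the ball and weights with $\sum_it_i^2=1$. Repeat each $u_i$ about $mt_i^2$ times and let $m\to\infty$. The central limit theorem gives $\mathbb E\|\sum_it_ig_i\Sigma_{u_i}\|_1\le4a$ for standard Gaussians $g_i$. So $u\mapsto\Sigma_u$ has Gaussian type 2 with constant at most $Ca$.

Hence $\Sigma_u=BAu$ with $\|B\|\le1$ and $\|A\|\le Ca$. Projecting onto $(\ker B)^\perp$, we may assume that $B$ is injective. Then countably many vectors $B^*U$ span a dense subspace.

Fix $x_0$ and put $\Phi(x)=A(\delta_x-\delta_{x_0})$. This map is bounded by $Ca$. It is measurable, because $\langle\Phi(x),B^*U\rangle=f_U(x)-f_U(x_0)$ is continuous. Finally,
$$d_{KT}(\mu,\nu)=\Big\|B\int\Phi\,d(\mu-\nu)\Big\|_1\le\Big|\int\Phi\,d(\mu-\nu)\Big|.$$
The right side is the MMD of the kernel $\langle\Phi(x),\Phi(y)\rangle$, and its rate is at most $Ca/\sqrt n$. ∎
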